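# PRIM ANALYSIS BY A SINGLE EXCHANGE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polonik and Wang (2010) assert that PRIM with jittering, run with peeling fraction $\alpha$ in dimension $d$, ends within $O_P(d\alpha)$ of a critical box that is not a saddle. We give a short proof from one inequality for the final box. The only result quoted is Bernstein's inequality. Two counterexamples show that the printed statement needs correction, in its class of saddles and in its moment condition. We prove the corrected statement at the same rate and with one assumption fewer, and deduce the rate for covering.

*AMS subject classifications.* 62G20, 62G05.

*Key words and phrases.* Bump hunting, excess mass, jittering, local search.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) searches for boxes on which a response has a high average. Polonik and Wang (2010), cited below as PW, added a step called jittering and studied the resulting procedure in growing dimension. Díaz-Pachón, Dazard and Rao (2014) later used their framework for Gaussian inputs. The central result of PW is their Theorem 5.2 on a single box, which yields their Theorem 5.3 on covering. We know of no other proof of it.

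PW obtain three empirical process bounds from bracketing and uniform entropy inequalities. They then use one argument to locate the output and a second, iterative one to escape from saddles, each with a separate case for overlapping strips. In this paper we

- replace the three bounds by one, proved by a union bound over a grid,
- locate the output and exclude saddles with the same inequality, without following the iterations, and
- dispense with their assumption (A1), which compares critical boxes of different masses.

The setting is as follows. We observe $n$ independent copies of $(X,Y)$, where $X$ has distribution $F$ and continuous density $f$ on $[0,1]^d$. The dimension and the law may depend on $n$. Let $m(x)=E(Y\mid X=x)\ge0$, and put

$$I(A)=\int_A m\,dF,\qquad ave(A)=\frac{I(A)}{F(A)},\qquad H_\mu(A)=I(A)-\mu F(A).$$

The empirical versions are $F_n$ and $I_n(A)=n^{-1}\sum_iY_i\mathbf 1\{X_i\in A\}$. Jittering trades a set $b^-$ for a set $b^+$ containing equally many observations. Once no trade helps, we show that

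$$H_\mu(b^+)-H_\mu(b^-)\le o(\alpha^2)$$

at every bounded level $\mu$. Two choices of $\mu$ then prove the theorem.

Theorem 5.2 of PW cannot be proved verbatim, because it is false in two respects.

1. Its class of excluded saddles can contain the only critical box (Example 3.2). When two adjacent facets move, a condition on their common edge is needed.
2. It omits the bound on $E(Y^2\mid X)$ that its proof uses through Proposition 6.1 of PW. We treat both cases. Without that bound, $\alpha$ must in general be larger (Example 5.3).

The remaining conventions are recorded where they arise. The proof in PW also presumes that no strip meets the boundary of the cube or a jump of the slice averages. We treat such strips in Theorem 4.1 and Proposition 5.2. For growing $d$, jumps and one of our two boundary rules require that only $O_P(1)$ facets are affected. We have not removed that restriction.

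Comparing an added strip with a removed one is the idea of PW. The functional $H_\mu$ is the regression form of excess mass (Hartigan, 1987; Müller and Sawitzki, 1991; Polonik, 1995). Reading optimality conditions off unsuccessful moves is standard in direct search (Kolda, Lewis and Torczon, 2003; Abramson, 2005). Finite approximation of rectangles is also standard; see Wager and Walther (2015).

Section 2 fixes the algorithm and Section 3 its targets. Section 4 proves the convergence results. Section 5 contains the concentration lemma and two complements.

## 2 The PRIM algorithm

Fix $0<\beta_0<1$ and $K\in\mathbb N$, and let $\alpha=\alpha_n$. The input space $S$ is the cube with at most $K-1$ boxes removed. Theorem 5.2 of PW concerns $S=[0,1]^d$. Through Section 4.1 all measures are restricted to $S$, so that $F(B)$ means $F(B\cap S)$. We call the boundary of the cube the *wall*.

**Peeling.** Starting from the cube, one repeatedly removes a fraction $\alpha$ of the current observations along the facet where their average is lowest. This stops when a fraction $\beta_0$ of the observations in $S$ is reached. We use only that the resulting box satisfies

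$$|F_n(B)-\beta_0F_n(S)|\le2\alpha. \tag{2.1}$$

**Jittering.** Let $k$ be an integer with $c_0n\alpha\le k\le 2n\alpha$, where $c_0>0$ is fixed. This allows a fraction $\alpha$ of either the sample or the current box. An *exchange* moves a facet $q$ inward until $k$ observations have left, and then moves a facet $p\ne q$ outward until $k$ have entered. The two swept sets are $b^-$ and $b^+$. Exchanges are made as long as one increases $I_n$. The final box $\widehat B$ therefore satisfies (2.1), and

$$F_n(b^+)=F_n(b^-),\qquad I_n(b^+)\le I_n(b^-)\qquad\text{for every exchange at }\widehat B. \tag{2.2}$$

The proof in PW assumes that $p$ never reaches the wall before $k$ observations have entered. If it does, we let the exchange continue through any further facets other than $q$, one after another. We also treat the alternative rule of discarding such exchanges.

**Covering.** Put $\widehat S_1=[0,1]^d$. Let $\widehat B_i$ be the output on $\widehat S_i$, and put $\widehat S_{i+1}=\widehat S_i\setminus\widehat B_i$. The region $\widehat R_\lambda$ is the union of those pieces $\widehat B_i\cap\widehat S_i$, $i\le K$, whose empirical average exceeds $\lambda$.

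## 3 PRIM outcomes

Let $\rho_\infty(B,B')$ be the largest distance between corresponding endpoints of two boxes, and let $d_F(A,A')=F(A\,\Delta\,A')$.

Translate a facet $p$ of $B$ outward by $u$, or inward if $u<0$, and call the result a *slice*. Its mass and average are

$$w_p(u)=\int_{\text{slice}}f,\qquad g_p(u)=\frac1{w_p(u)}\int_{\text{slice}}mf .$$

These are $F_j$ and $ave_j$ in PW. Set $g_p=-\infty$ beyond the wall, and write $A_p(B)=g_p(0)$. For adjacent facets $p,q$, the *edge at* $(u,v)$ is $p\cap q$ translated by $u$ and $v$ in the two outward directions. Integrating over a point means evaluating there.

**Critical boxes.** As in PW, let

$$\Psi(B)=\max_{p\ne q}\,[\,g_p(0+)-g_q(0-)\,],\qquad \mathcal N_{loc}(\beta)=\{B:\ F(B)=\beta F(S),\ \Psi(B)\le0\}.$$

**Saddles.** Fix constants $r,\kappa,w>0$ and $0\le\theta<\kappa w$.

**Definition 3.1** *A box $B^*\in\mathcal N_{loc}(\beta_0)$ is a saddle if it has facets $p\ne q$ such that, for all $B$ with $\rho_\infty(B,B^*)\le r/d$, the following hold for displacements in $[-r/d,r/d]$.*

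**(m.1)** *The slices stay in the cube, and $g_p$ and $g_q$ increase at rate at least $\kappa$.*

**(m.2)** *If $p$ and $q$ are adjacent, then $w_p,w_q\ge w$ and $\int_{\rm edge}(m-\mu)f\le\theta$, where $\mu=\min\{A_p(B),A_q(B)\}$.*

*We write $\mathcal O(S)$ for $\mathcal N_{loc}(\beta_0)$ with the saddles removed.*

Condition (m.1) is (m.i)–(m.ii) of PW in the form used at their (5.25), that is, on both sides of each facet and for nearby boxes. Condition (m.2), which is void for opposite facets, is missing from their class $m_{loc}(\beta_0)$. It cannot be omitted.

**Example 3.2** Let $X$ be uniform on $[0,1]^2$ and $Y=m(X)$, where $m(x,y)=\psi(x)+\psi(y)$. Take $\psi\ge0$ smooth, with

$$\psi(0)>\psi(1),\qquad 0<\psi'(1)<\psi(1)-\int_0^1\psi .$$

One choice is $\psi(1-z)=4-z-18z^2+20z^3$. Let $\beta_0$ be close to 1, and consider boxes of area $\beta$ close to $\beta_0$.

If the left or bottom facet is off the wall, then $\Psi\ge(\psi(0)-\psi(1))/2$. Otherwise $B=[0,s]\times[0,t]$, and

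$$A_{\rm right}-A_{\rm top}=\varphi(s)-\varphi(t),\qquad \varphi(s)=\psi(s)-\frac1s\int_0^s\psi .$$

Since $\varphi'(1)<0$, we get $\Psi(B)=|\varphi(s)-\varphi(t)|\ge c|s-t|$ for some $c>0$. Hence $\mathcal N_{loc}(\beta)=\{[0,\sqrt\beta]^2\}$, and (A1) and (A6) of PW hold. Their (A2)–(A5) are immediate.

But $\psi'(1)>0$, so the right and top facets of this square satisfy (m.1). Thus $\mathcal N_{loc}(\beta_0)\setminus m_{loc}(\beta_0)$ is empty, and conclusion (5.8) of PW fails. In this family $\kappa w$ and $\theta$ can be taken arbitrarily near $\psi'(1)$ and $\psi(1)-\int\psi$. So the requirement $\theta<\kappa w$ cannot be relaxed by any constant factor.

## 4 Convergence results

**Assumptions.** Call a box *large* if $F(B)\ge\beta_0F(S)/2$. We keep the labels of PW. All constants are positive and independent of $n$ and $d$.

**(A2)** Slices of large boxes have mass between $\epsilon_0$ and $K_0$, at every position in the cube.

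**(A3)** $m\le M$.

**(A4)** The integral of $f$ over any translated edge of a large box is at most $K_1$.

**(A5)** For large boxes, the functions $g_p$ are $L$-Lipschitz inside the cube.

**(A6)** If $F(B)=\beta_0F(S)$ and $\Psi(B)>0$, then $\Psi(B)\ge c\inf_{B^*\in\mathcal N_{loc}(\beta_0)}\rho_\infty(B,B^*)$.

**Discussion of the assumptions.** PW require (A6) for all masses near $\beta_0$, whereas we need it only at $\beta_0$. They state (A5) on finitely many closed intervals, which gives a Lipschitz bound on their union. They apply it to $\widehat B$ before locating that box, so we read it as holding for all large boxes. Proposition 5.2 covers the reading that permits jumps.

By (A2), $F(S)\ge\epsilon_0$. With $\Lambda=L+MK_1/\epsilon_0$, the following holds among large boxes:

$$\text{moving one facet by }u\text{ changes each }A_p\text{ by at most }\Lambda|u|. \tag{4.1}$$

For the moving facet this is (A5), and the opposite facet is unaffected. Any slice of an adjacent facet gains or loses mass at most $K_1|u|$, so its average changes by at most $MK_1|u|/\epsilon_0$.

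### 4.1 Empirical performance of peeling + jittering

**Theorem 4.1** *Assume (A2)–(A6), and $E|Y|^\gamma\le M$ for some $\gamma\ge2$. Put*

$$\tau=\begin{cases}\max\{3,\ 2\gamma/(\gamma-1)\}&\text{if }E(Y^2\mid X)\le M,\\ 3+2/\gamma&\text{otherwise,}\end{cases}$$

*and suppose that*

$$\frac{d\log n}{n}=o(\alpha^\tau),\qquad d\alpha\to0. \tag{4.2}$$

*There is a constant $C$ such that, on an event that does not depend on $S$ and has probability tending to one, some $B^*\in\mathcal O(S)$ satisfies*

$$\rho_\infty(\widehat B,B^*)\le C\alpha,\qquad d_F(\widehat B,B^*)\le Cd\alpha .$$

*If exchanges that run into the wall are discarded instead, the bounds $O_P(\alpha)$ and $O_P(d\alpha)$ hold provided this affects $O_P(1)$ of the facets of $\widehat B$ off the wall. In particular, they hold for bounded $d$.*

**Remarks.** (i) Condition (5.7) of PW implies the first part of (4.2) with exponent $\max\{3,(\gamma+3)/(\gamma-1)\}$. Under their conditional variance bound, our $\tau$ equals this for $\gamma\ge3$ and is smaller for $\gamma<3$. Without that bound, their condition still suffices for $\gamma\le1+\sqrt2$.

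(ii) For $\tau=3$, the choice $\alpha=(d/n)^{1/3}\log n$ gives their rate $(d^4/n)^{1/3}\log n$.

**Proof of Theorem 4.1.** Let $\mathcal A$ consist of the sets $B_0\setminus(B_1\cup\dots\cup B_K)$, where the $B_i$ are boxes, possibly empty. By Lemma 5.1 there are numbers $\delta_n\to0$ such that, with probability tending to one,

$$|(I_n-I)(A)|+|(F_n-F)(A)|\le\delta_n\,\alpha\,(\alpha+F(A))\qquad\text{for all }A\in\mathcal A. \tag{4.3}$$

We work on this event with $n$ large, and put $h=3\alpha/\epsilon_0$. By (2.1), $|F(\widehat B)-\beta_0F(S)|\le3\alpha$. All boxes below differ from $\widehat B$ by $O(\alpha)$ in mass, so they are large.

*Step 1: the exchange inequality.* An inward or outward sweep of total length $h$ covers mass between $3\alpha$ and $K_0h$. By (4.3) it contains more than $k$ observations. Both sweeps of an exchange are therefore shorter than $h$, and (4.3) gives

$$c_0\alpha/2\le F(b^\pm)\le K_0h. \tag{4.4}$$

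By (2.2), $(I_n-\mu F_n)(b^+)\le(I_n-\mu F_n)(b^-)$ for every $\mu$. So by (4.3), uniformly over exchanges at $\widehat B$ and $0\le\mu\le M+1$,

$$H_\mu(b^+)-H_\mu(b^-)\le o(\alpha^2). \tag{4.5}$$

*Step 2: a critical box is near.* Let $q$ be a facet of $\widehat B$ with the smallest average $a$, and let

$$J=\{p:\ A_p(\widehat B)\ge a+4\Lambda h\}.$$

Attempt an exchange that moves $q$ inward and then the facets of $J$ outward in turn. Suppose it can be completed. By (4.1), the moving facet has average at most $a+\Lambda h$ during the first sweep and at least $a+2\Lambda h$ during the second. For $\mu=a+\Lambda h$ this gives

$$H_\mu(b^-)\le0,\qquad H_\mu(b^+)\ge\Lambda h\,c_0\alpha/2,$$

contradicting (4.5). So all facets of $J$ reach the wall first, and their distances to it add up to less than $h$.

Return to $\widehat B$ and push the facets of $J$ to the wall. Then make the mass exactly $\beta_0F(S)$: move $q$ inward if the mass is too large, and move facets outward in turn if it is too small. By (A2), the resulting box $B'$ is reached with total displacement $O(\alpha)$.

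By (4.1), every facet of $B'$ has average at least $a-O(\alpha)$. Every facet off the wall lies outside $J$, and so has average at most $a+O(\alpha)$. Thus $\Psi(B')\le O(\alpha)$. Either $B'$ is critical or (A6) applies, so some $B^*\in\mathcal N_{loc}(\beta_0)$ has $\rho_\infty(\widehat B,B^*)=O(\alpha)$.

*Step 3: it is not a saddle.* Suppose that $B^*$ is a saddle with facets $p,q$. Since $d\alpha\to0$, Definition 3.1 applies to $\widehat B$ and to displacements up to $h$. Label the facets so that $\mu:=A_q(\widehat B)\le A_p(\widehat B)$, and let the exchange move $q$ in by $t$ and $p$ out by $s$.

The set $b^+$ is the outer strip of $\widehat B$ of width $s$, less a corner $e$, and $H_\mu(e)\le\theta st$ by (m.2). For opposite facets $e$ is empty, and we read $\theta=0$ and $w=\epsilon_0$. Hence

$$\begin{aligned}H_\mu(b^+)-H_\mu(b^-)&=\int_0^s(g_p-\mu)w_p+\int_{-t}^0(\mu-g_q)w_q-H_\mu(e)\\ &\ge\tfrac12\kappa w(s^2+t^2)-\theta st\ \ge\ (\kappa w-\theta)st .\end{aligned}$$

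By (4.4), $s,t\ge c_0\alpha/(2K_0)$, which contradicts (4.5). So $B^*\in\mathcal O(S)$.

Finally, $\widehat B\,\Delta\,B^*$ lies in $2d$ slabs of width $\rho_\infty(\widehat B,B^*)$. Thus (A2), applied to the cube, gives $d_F\le2dK_0\rho_\infty$.

Under the discarding rule, apply the exchange argument of Step 2 to one facet of $J$ at a time. Each such facet off the wall has a discarded exchange and is within $h$ of the wall. The total displacement is then $O_P(\alpha)$, and the rest is unchanged. $\square$

### 4.2 Empirical performance of covering

From here on, measures are no longer restricted to $S$, except in Proposition 5.2. A *population run* is a sequence

$$S_1^*=[0,1]^d,\qquad B_i^*\in\mathcal O(S_i^*),\qquad S_{i+1}^*=S_i^*\setminus B_i^*.$$

Its region $R^*_\lambda$ is the union of the pieces $B_i^*\cap S_i^*$, $i\le K$, with average above $\lambda$. Call $S$ *$C$-near* $S_i^*$ if it is the cube less $i-1$ boxes and $d_F(S,S_i^*)\le Cd\alpha$. We use the stability assumption of PW in the following form.

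**(A7)** For each $C$ there is a $C'$ such that, whenever $S$ is $C$-near $S_i^*$, every box in $\mathcal O(S)$ is within $d_F$-distance $C'd\alpha$ of a box in $\mathcal O(S_i^*)$.

**Theorem 4.2** *Suppose that, for each $C$ and all large $n$, (A7) and the hypotheses of Theorem 4.1 hold uniformly over the spaces $C$-near some $S_i^*$, $i\le K$. Suppose also that the averages $ave(B_i^*\cap S_i^*)$ are bounded away from $\lambda$. Then*

$$\inf_{\rm runs}\ d_F(\widehat R_\lambda,R_\lambda^*)=O_P(d\alpha).$$

Two tacit requirements of PW are explicit here. They use separation from $\lambda$ when identifying the retained pieces. Their bound (5.21) uses (A2) on every slice swept, although the printed (A2) exempts slices that miss $S$.

**Proof.** The event in Theorem 4.1 does not depend on $S$, so that theorem applies to the random spaces $\widehat S_i$. Suppose inductively that $d_F(\widehat S_i,S_i^*)=O_P(d\alpha)$. Theorem 4.1 supplies $B\in\mathcal O(\widehat S_i)$, and (A7) supplies $B_i^*\in\mathcal O(S_i^*)$, such that

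$$\big((\widehat B_i\,\Delta\,B)\cap\widehat S_i\big)\ \cup\ (B\,\Delta\,B_i^*)\ \cup\ (\widehat S_i\,\Delta\,S_i^*)$$

has mass $O_P(d\alpha)$. This set contains both $\widehat S_{i+1}\,\Delta\,S_{i+1}^*$ and the symmetric difference of the two $i$-th pieces, so the induction continues.

The population pieces have masses $\beta_0(1-\beta_0)^{i-1}$. By (A3) and (4.3), corresponding empirical and population averages differ by $o_P(1)$. Hence the same indices are retained with probability tending to one. Summing over the $K$ pieces finishes the proof. $\square$

## 5 Appendix

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $V_1,\dots,V_n$ are i.i.d. in $[0,T]$ with $EV_1^2\le v$, then

$$P(|\bar V-EV_1|\ge x)\le2\exp\{-nx^2/(2v+Tx)\}.$$

**Lemma 5.1** *Under the moment conditions of Theorem 4.1 and (4.2),*

$$\sup_{A\in\mathcal A}\frac{|(I_n-I)(A)|+|(F_n-F)(A)|}{\alpha(\alpha+F(A))}=o_P(1).$$

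**Proof.** Take $M\ge1$. Let $Z$ be $Y^+$, $Y^-$ or $1$, and let $P_n$ and $P$ denote sample mean and expectation. It suffices to bound $(P_n-P)(Z\mathbf 1_A)$.

Fix $0<\eta<1$, and put $T=(\eta\alpha)^{-2/(\gamma-1)}$ and $W=\min(Z,T)$. Then $P(Z-W)\le MT^{1-\gamma}=M\eta^2\alpha^2$. By Markov's inequality, outside an event of probability at most $M\eta$, replacing $Z$ by $W$ changes every deviation by at most $(1+M)\eta\alpha^2$.

Write $u=\alpha+F(A)$. Then $P(W^2\mathbf 1_A)\le Mu\,\alpha^{3-\tau}$. This is clear under the conditional variance bound. Otherwise Hölder's inequality gives $P(W^2\mathbf 1_A)\le Mu^{1-2/\gamma}\le Mu\,\alpha^{-2/\gamma}$. In both cases $\tau\ge2\gamma/(\gamma-1)$, so $T\alpha=O(\alpha^{3-\tau})$. By Bernstein's inequality, the bound

$$|(P_n-P)(W\mathbf 1_A)|\le\eta\alpha u \tag{5.1}$$

fails with probability at most $2\exp(-c_\eta n\alpha^\tau)$, where $c_\eta>0$.

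Cut each axis into $n$ intervals of marginal probability $1/n$. At most $n^{2d(K+1)}$ sets of the form defining $\mathcal A$ can be built from boxes of this grid. By (4.2), they all satisfy (5.1) with probability tending to one.

Every $A\in\mathcal A$ lies between two such sets $A_-\subset A_+$ with $F(A_+\setminus A_-)\le2d(K+1)/n=o(\alpha)$. Since $0\le W\le T$,

$$|(P_n-P)(W\mathbf 1_A)|\le\max_\pm|(P_n-P)(W\mathbf 1_{A_\pm})|+\frac{2d(K+1)T}{n}\le2\eta\alpha u+o(\alpha^2).$$

Let $n\to\infty$ and then $\eta\to0$. $\square$

This completes the proofs of both theorems. The two complements below are not used in them.

**Proposition 5.2** *In Theorem 4.1, require (A5) only between finitely many break points on each axis. Assume (A6) for all masses $\beta$ near $\beta_0$. Assume (A1) in the direction used in the proof of PW: each box in $\mathcal N_{loc}(\beta)$ is within $\rho_\infty$-distance $O(|\beta-\beta_0|)$ of $\mathcal N_{loc}(\beta_0)$.*

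*Call a facet of $\widehat B$ exceptional if it is within $h$ of an interior break point, or within $h$ of the wall without lying on it. If there are $O_P(1)$ exceptional facets, as there are for bounded $d$, then the rates $O_P(\alpha)$ and $O_P(d\alpha)$ hold under either wall rule.*

**Proof.** Only Step 2 used (A5). Ignore values at break points, and let $\mu=\min_q\sup_{(-h,0)}g_q$, with the minimum attained at $q$. We claim that each facet $p$ has non-break points $u_1\le u_2$ in $(-h,h)$ with

$$g_p(u_1)\ge\mu-\alpha,\qquad g_p(u_2)\le\mu+C\alpha .$$

The definition of $\mu$ provides $u_1<0$. For $p=q$ take $u_2=u_1$. For $p\ne q$, take $u_2$ beyond the wall if that is nearer than $h$. Otherwise apply (4.4) and (4.5) to the exchange of $q$ and $p$. Since $H_\mu(b^-)\le0$, we get $ave(b^+)\le\mu+o(\alpha)$. Removing $b^-$ changed $g_p$ by only $O(\alpha)$, so $u_2$ exists.

Let $u$ be the largest point of $[u_1,u_2]$ with $g_p(u-)\ge\mu-\alpha$. Then $g_p(u+)\le\mu+C\alpha$. Move each exceptional facet to its point $u$. By the Lipschitz bound, the other facets already satisfy both inequalities at $0$, up to $O(\alpha)$.

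Each move changes the slice averages of other facets by $O(\alpha)$. The new box therefore has $\Psi\le O_P(\alpha)$ and conditional mass $\beta_0+O_P(\alpha)$. Now (A6) and (A1) complete Step 2. $\square$

**Example 5.3** Without a conditional variance bound, the exponent $3+2/\gamma$ cannot be lowered. Let $\alpha=n^{-1/\nu}$ with $3<\nu<3+2/\gamma$, and choose $\zeta$ with $\nu-3<\zeta<2/\gamma$. Take $X$ uniform on $[0,1]$, $\beta_0=0.6$, and $Y=m(X)+\sigma(X)\xi$. Here $\xi$ is an independent standard normal variable, and

$$m(x)=1-\sin(5\pi x/2),\qquad \sigma^2(x)=|x-0.3|^{-\zeta}\,\mathbf 1\{0<|x-0.3|<0.05\}.$$

Then $E|Y|^\gamma<\infty$. An interval with centre $z$ and length $\beta$ near $0.6$ has $\Psi=2\sin(5\pi\beta/4)\,|\cos(5\pi z/2)|$. So (A1)–(A6) hold, and $\mathcal N_{loc}(\beta_0)=\{[0.3,0.9]\}$.

We have $m(0)=1$, $m>1$ on $(0.4,0.8)$, and $m<1$ on $(0,0.4)\cup(0.8,1]$. Peeling therefore brings the right end to $0.8+o_P(1)$ and then the left end to $0.2+o_P(1)$. With probability tending to one it inspects no noisy response, so its result is determined by the $X_i$. Jittering then shifts the interval by $k$ observations at a time. It cannot start leftward because $m(0.2)<m(0.8)$, and it never undoes a move.

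Fix $R>0$, and consider the shift that would drop the last observation below $0.3-R\alpha$. The dropped and added observations lie within $O_P(\alpha)$ of $0.3$ and $0.9$, where $m$ takes the same value. Given the $X_i$, the gain in $I_n$ is normal. Its mean is $O_P(\alpha^2)$, and its variance is at least of order $\alpha^{1-\zeta}/n\gg\alpha^4$. The shift is thus refused with probability tending to $1/2$, and

$$\liminf_{n}P\big(d_F(\widehat B,[0.3,0.9])\ge R\alpha\big)\ge\tfrac12\qquad\text{for every }R .$$

For $\gamma>1+\sqrt2$ one can also take $\nu>(\gamma+3)/(\gamma-1)$. All printed hypotheses of Theorem 5.2 of PW then hold, while its conclusion fails.

## References

[1] Abramson, M. A. (2005) Second-order behavior of pattern search. *SIAM J. Optim.* **16** 515–530.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities.* Oxford Univ. Press.

[3] Díaz-Pachón, D. A., Dazard, J.-E. and Rao, J. S. (2014) Unsupervised bump hunting using principal components. arXiv:1409.8630.

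[4] Friedman, J. H. and Fisher, N. I. (1999) Bump hunting in high-dimensional data. *Statist. Comput.* **9** 123–143.

[5] Hartigan, J. A. (1987) Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

[6] Kolda, T. G., Lewis, R. M. and Torczon, V. (2003) Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Rev.* **45** 385–482.

[7] Müller, D. W. and Sawitzki, G. (1991) Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

[8] Polonik, W. (1995) Measuring mass concentrations and estimating density contour clusters – an excess mass approach. *Ann. Statist.* **23** 855–881.

[9] Polonik, W. and Wang, Z. (2010) PRIM analysis. *J. Multivariate Anal.* **101** 525–540. Statements and numbering cited here are those of the manuscript dated July 31, 2009.

[10] Wager, S. and Walther, G. (2015) Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
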